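# Conditioning on a Network: The Limit and the Modes of the FSP-Laplace Posterior

Claude

*Autonomous unpublished manuscript*

## Abstract

FSP-Laplace trains a neural network under a Gaussian process prior by minimizing the negative log-likelihood plus half the squared RKHS norm. Its justification is that the modes of certain relaxed posteriors accumulate at minimizers of this objective. The limit of the relaxed posteriors themselves has not been determined, and Cinquin et al. conjectured that the minimizers are its weak modes. We determine the limit in the space of continuous functions. The result covers all Matérn priors, in every input dimension, and networks of any width and depth with analytic activations and bounded weights. The objective turns out to be the exact negative log-density of the limit with respect to the $L^1$ Holmes–Thompson volume on the set of representable functions. We then characterize all weak modes of the limit as the minimizers of the objective plus a geometric correction. This disproves the conjecture: for a single tanh neuron, it fails for every Matérn prior and every regression dataset.

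## 1 Introduction

Gaussian process (GP) priors express beliefs about a function directly, which is hard to do through the weights of a neural network. The FSP-Laplace method of Cinquin et al. [1] therefore conditions a GP on belonging to the set $F$ of functions that a given network can represent. This event has probability zero, so the constraint is first relaxed to an observation of the distance to $F$ with noise level $\lambda$. The main theoretical result of [1] is that, as $\lambda\to0$, the weak modes of the relaxed posteriors have subsequences converging to minimizers of the training objective.

**The need for a limit theorem.** Convergence of modes does not say where the posterior mass goes, nor whether a limit of modes is a mode of the limit. For the first question, [1] appeals to a general theorem [2] under technical assumptions that are left unverified. The second is posed there as a conjecture. Other work treats constraints on finitely many functionals [3] and finite-dimensional ambient spaces [4]. Neither covers a network, for which $F$ has infinite codimension and is usually singular.

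This paper answers both questions in the path space $C(X)$ on which [1] focuses. Our contributions are:

1. We find the asymptotic prior probability of a thin tube around $F$ relative to that of a small ball, including the constant. It follows that the relaxed posteriors converge to an explicit measure (Theorem 1). No identifiability or constant-rank condition is imposed on the network.
2. We characterize all weak modes of this measure, including those at singular points of $F$ (Theorem 2).
3. We show that the conjecture of [1] is false. The trained network can even be locally the *least* probable function (Section 4).

## 2 Preliminaries: relaxed posteriors in function space

Let $X$ be a compact metric space, and give $C(X)$ the supremum norm $\|\cdot\|_\infty$, with open balls $B_r(f)$. The prior $\mathrm P$ is a Gaussian measure on $C(X)$ with mean $\mu$ and reproducing kernel Hilbert space (RKHS) $H$. Its centered version is $\gamma$. The data $Y$ enter through a potential $\Phi\colon C(X)\to\mathbb R$, the negative log-likelihood.

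A network is a map $\phi\colon w\mapsto f(\cdot,w)$ on a weight set $W\subset\mathbb R^p$, and $F=\phi(W)$. As in the construction of the method in [1], we take $F\subset H$. With $d(f,F)=\inf_{f'\in F}\|f-f'\|_\infty$, the training objective and the relaxed posteriors are

$$
R(f)=\Phi(f)+\tfrac12\|f-\mu\|_H^2,\qquad
\mathrm P^{Y,\lambda}(df)\propto\exp\Big(-\Phi(f)-\frac{d(f,F)^2}{2\lambda^2}\Big)\mathrm P(df).
$$

**Definition 1** (Weak mode [5]). A point $f^\star$ in the support of a probability measure $\mathrm Q$ on $C(X)$ is a *weak mode* if $\limsup_{r\downarrow0}\mathrm Q(B_r(f))/\mathrm Q(B_r(f^\star))\le1$ for every $f$.

By Propositions 1 and 2 of [1], each $\mathrm P^{Y,\lambda}$ has a weak mode, and any sequence of such modes with $\lambda\to0$ has a subsequence converging weakly in $H$ to some $f^\star\in\arg\min_FR$. The conjecture is that $f^\star$ is a weak mode of the conditioned posterior $\mathrm P_F^Y$.

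A regular conditional probability is not determined at a single null value. We therefore fix $\mathrm P_F^Y$ by the property ascribed to it in [1]: it is the limit of $\mathrm P^{Y,\lambda}$ as $\lambda\to0$.

## 3 The conditioned posterior: limit measure and weak modes

Section 3.1 identifies $\mathrm P_F^Y$ and Section 3.2 finds its modes. The hypotheses are Assumptions A.1–A.3 in the appendix. They hold, for example, for a Matérn prior on $[0,1]^d$, a Gaussian or logistic likelihood, and any tanh network with weights in a compact box. All results of this section are proved in Appendix A.2.

### 3.1 Thin tubes around the network

**Contact measures.** For $b\in C(X)$, define the band probability

$$
G(b)=\gamma\{\xi:|\xi(x)|\le b(x)\text{ for all }x\in X\}.
$$

We identify numbers with constant functions. Gaussian measures are log-concave, so $\log G$ is concave. It is also nondecreasing and bounded near each constant $\varepsilon>0$, so it has a supergradient there in $C(X)^*$. This supergradient is a positive measure by monotonicity, and it is nonzero because $G(\varepsilon)<1=\sup G$. Write it as $\pi_\varepsilon/\delta_\varepsilon$, where $\pi_\varepsilon$ is a probability measure and $\delta_\varepsilon>0$. Then

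$$
G(\varepsilon+\delta_\varepsilon u)\le G(\varepsilon)\,e^{\pi_\varepsilon(u)}\qquad\text{for all }u\in C(X),\tag{3.1}
$$

where $\pi_\varepsilon(u)=\int u\,d\pi_\varepsilon$.

We call $\pi_\varepsilon$ a *contact measure*. Informally, it records where a path of norm $\varepsilon$ touches the boundary of the band. Assumption A.1 asks that $H$ be dense in $C(X)$ and that $\pi_\varepsilon$ converge to a non-atomic measure $\pi$ with full support.

**Proposition 1.** *Let $\mu\in H$. Assumption A.1 holds in each of the following cases.*

*(a) The prior is Matérn with any smoothness $\nu>0$, and $X\subset\mathbb R^d$ is the closure of a nonempty bounded open set whose boundary is Lebesgue-null. Here $\pi$ is normalized Lebesgue measure, and $\delta_\varepsilon\sim c\,\varepsilon^{1+d/\nu}$ for some $c>0$.*

*(b) The space $X$ is infinite, $H$ is dense in $C(X)$, and a compact group acts continuously and transitively on $X$ and preserves the covariance. Here $\pi$ is the invariant probability measure.*

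Our key estimate is that (3.1) is asymptotically an equality. It needs no Markov or mixing property of the prior.

**Proposition 2.** *Under Assumption A.1, as $\varepsilon\downarrow0$, we have $\delta_\varepsilon\to0$ and $G(\varepsilon+\delta_\varepsilon u)/G(\varepsilon)\to e^{\pi(u)}$ for every $u\in C(X)$.*

**The volume selected by the relaxation.** Let $k\le p$ be the maximal rank of $D\phi$ on $W$. For a linear map $T\colon\mathbb R^k\to C(X)$, put

$$
J(T)=\frac1{2^kk!}\int_{X^k}\Big|\det\big[(Te_i)(x_j)\big]_{i,j=1}^k\Big|\,d\pi^{\otimes k}(x_1,\dots,x_k).\tag{3.2}
$$

Lemma A.5 divides $F$ into finitely many $k$-dimensional $C^1$ cells $\psi_j((0,1)^k)$ and finitely many cells of lower dimension. Define

$$
\operatorname{vol}(E)=\sum_j\int_{\psi_j^{-1}(E)}J(D\psi_j(v))\,dv.
$$

By the volume formula for zonoids [6, Section 5.3], $4^kJ(T)$ is the Lebesgue measure of the convex set with support function $v\mapsto\|Tv\|_{L^1(\pi)}$. So vol is, up to a constant, the Holmes–Thompson volume that $F$ inherits from $L^1(\pi)$. It is finite and nonzero.

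**Theorem 1.** *Let Assumptions A.1–A.3 hold.*

*(i) For every continuous $g\colon C(X)\to\mathbb R$,*

$$
\lim_{\varepsilon\downarrow0}\frac{\delta_\varepsilon^k}{G(\varepsilon)}\int_{\{d(\cdot,F)\le\varepsilon\}}g\,d\mathrm P=\int_Fg(f)\,e^{-\|f-\mu\|_H^2/2}\operatorname{vol}(df).
$$

*(ii) As $\lambda\downarrow0$, the relaxed posteriors converge weakly on $C(X)$ to*

$$
\mathrm P_F^Y(df)=Z^{-1}e^{-R(f)}\operatorname{vol}(df),\qquad Z=\int_Fe^{-R}\,d\operatorname{vol}.
$$

Thus $R$ is a negative log-density for the nonlinear network, without the linearization used for this purpose in [1]. For Matérn priors, the reference measure depends on neither the data nor the smoothness, length scale or variance of the prior.

### 3.2 Weak modes of the limit

Maximizers of a density are weak modes when the reference measure gives asymptotically equal mass to balls of equal radius. Here the volume comes from the $L^1$ norm and the balls come from the supremum norm, so a correction appears.

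**Theorem 2.** *Let Assumptions A.1–A.3 hold. At every $f\in F$ the limit*

$$
\Theta(f)=\lim_{r\downarrow0}r^{-k}\operatorname{vol}(B_r(f))\in[0,\infty)
$$

*exists. With $-\log0=+\infty$, the set of weak modes of $\mathrm P_F^Y$ is the possibly empty set*

$$
\arg\min_{f\in F}\big(R(f)-\log\Theta(f)\big).
$$

*If $F$ is a $k$-dimensional $C^1$ submanifold of $H$ near $f$, and $T$ maps $\mathbb R^k$ linearly onto its tangent space, then*

$$
\Theta(f)=J(T)\,\operatorname{Leb}_k\{v:\|Tv\|_\infty<1\}.\tag{3.3}
$$

For $k=1$ and a tangent vector $h$, formula (3.3) reads $\Theta=\|h\|_{L^1(\pi)}/\|h\|_\infty$.

## 4 Examples

In the first two examples, $X=[0,1]$ and $F$ is a compact embedded arc in $H$. All hypotheses of Propositions 1 and 2 of [1] are satisfied.

**Failure for every dataset.** Consider one neuron with a trainable bias.

**Corollary 1.** *Let $f_w(x)=\tanh(x+w)$ with $w\in[0,1]$. Take any Matérn prior with mean in $H$, any finite dataset, and a Gaussian likelihood. Then no minimizer of $R$ on $F$ is a weak mode of $\mathrm P_F^Y$.*

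*Proof.* The tangent vector is $h_w=\operatorname{sech}^2(\cdot+w)$, and

$$
\vartheta(w):=\frac{\|h_w\|_{L^1}}{\|h_w\|_\infty}=\frac{\sinh(1)\cosh w}{\cosh(1+w)},\qquad(\log\vartheta)'(w)=\tanh w-\tanh(1+w)<0.
$$

For $0<w<1$ we have $\Theta(f_w)=\vartheta(w)$. At an interior minimizer of $R$, the derivative of $R(f_w)$ vanishes, so that of $R(f_w)-\log\Theta(f_w)$ does not.

At an endpoint, a small ball meets the arc on one side only, so $\Theta=\vartheta/2$. Nearby interior points then have smaller $R-\log\Theta$. In both cases, Theorem 2 gives the claim. ∎

This failure occurs even when weak modes exist. With one observation $y=\tanh(1/2)$ at $x=0$ and small noise variance, $R(f_w)-\log\vartheta(w)$ has its minimum in $(0,1)$, and that point is a weak mode.

**A locally least probable minimizer.** Let $f_w(x)=\tanh(wx)$ with $|w|\le\frac12$. Take the centered prior with covariance $4e^{-|x-x'|}$, for which

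$$
\|h\|_H^2=\tfrac18\Big(h(0)^2+h(1)^2+\int_0^1(h^2+h'^2)\Big).
$$

Observe $y=0$ at $x=\frac12$ with standard Gaussian noise. The unique minimizer of $R$ is $f_0=0$, and $R(f_w)=\frac{13}{48}w^2+O(w^4)$. On the other hand,

$$
\Theta(f_w)=\cosh^2w\int_0^1x\operatorname{sech}^2(wx)\,dx=\tfrac12+\tfrac14w^2+O(w^4).
$$

So $R-\log\Theta=\log2-\frac{11}{48}w^2+O(w^4)$ has a strict local *maximum* at the trained network.

**Linearized networks.** If $\phi$ is affine, $\Theta$ is constant on the relative interior of $F$ and no larger on its boundary. A minimizer of $R$ in the relative interior is then a weak mode, as conjectured.

## 5 Related work

**Conditioning and modes.** Lambley [5] characterizes the modes of posteriors that are dominated by a Gaussian prior. Chen et al. [3] condition a Gaussian measure on a Hilbert space on nonlinear functions of finitely many linear functionals. They prove a small-noise limit for the joint law of the function and the observation, and introduce a conditional mode.

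The closest work is that of Da Costa, Pförtner and Cockayne [4]. On finite-dimensional manifolds, they show that constrained minimizers differ from modes of a disintegration through the Jacobian of the observation map, and they name FSP-Laplace as a method that computes the former. Their formula concerns regular values. It does not apply to $d(\cdot,F)$, which is not differentiable on $F$. Our correction has a different origin, namely the discrepancy between two norms on the tangent spaces of $F$.

Lambley, Sullivan and Taylor [7] show that the restricted RKHS norm also fails to describe small balls for the radial projection of a Gaussian measure onto a sphere.

**Tubes and random hyperplanes.** Theorem 1(i) is an infinite-dimensional counterpart of the equality of Minkowski content and Hausdorff measure [8]. We pass from local to global estimates by Pickands' double-sum method [9]. Poisson hyperplanes describe the translates of a convex body that contain a large independent sample [10], and their connection with the Holmes–Thompson volume is classical [11]. The proof of Proposition 2 was suggested by the link between translation invariance and positive correlation in Davidson's work on line processes [12].

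**Auxiliary techniques.** The use of resolution of singularities in Lemma A.4 follows Watanabe [13]. The small-ball estimates behind Proposition 1(a) adapt the subadditivity arguments known for fractional processes [14, 15].

## 6 Conclusion

The relaxed posteriors of FSP-Laplace converge, and the training objective is the negative log-density of their limit with respect to an explicit volume. Its minimizers need not be weak modes, because the small-ball objective contains the further term $-\log\Theta$.

Our hypotheses are stronger than those needed in [1] for the convergence of modes alone. We treat scalar outputs, analytic networks contained in the RKHS, and priors with convergent contact measures. ReLU networks and squared-exponential priors on Euclidean domains are not covered.

# Appendix

## A Theory

### A.1 Assumptions and when they hold

**Assumption A.1.** The RKHS $H$ contains $\mu$ and is dense in $C(X)$. The supergradients in (3.1) can be chosen so that $\pi_\varepsilon$ converges weakly, as $\varepsilon\downarrow0$, to a non-atomic probability measure $\pi$ with support $X$.

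Proposition 1 gives sufficient conditions.

**Assumption A.2.** The potential $\Phi$ is continuous, and $\Phi+\eta\|\cdot\|_\infty^2$ is bounded below for every $\eta>0$.

This is the condition used in [1]. By Fernique's theorem, it makes $e^{-\Phi}$ integrable under $\mathrm P$.

**Assumption A.3.** The set $W$ is a compact box with nonempty interior. The map $\phi$ is a nonconstant real-analytic map from a connected open neighborhood $U$ of $W$ into $H$.

For a Matérn prior, $H$ consists of the restrictions to $X$ of the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$. With analytic activations such as tanh, sigmoid, softplus or GELU, $f(x,w)$ is jointly analytic. After multiplication by a smooth cutoff in $x$, Cauchy's estimates show that its Taylor series in $w$ converges locally in this Sobolev space. So Assumption A.3 holds for every such architecture.

### A.2 Proofs

By translation we take $\mu=0$. We write $\delta=\delta_\varepsilon$ and $\rho(h)=e^{-\|h\|_H^2/2}$. Let $K$ be the closed unit ball of $C(X)$, and let $N(A,r)$ be the least number of translates of $rK$ that cover $A$. Unlabelled limits are as $\varepsilon\downarrow0$.

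For a closed symmetric convex set $C$, Anderson's inequality and the Cameron–Martin formula [16] give

$$
\gamma(f+C)\le\gamma(C)\quad(f\in C(X)),\qquad\gamma(h+C)\ge\rho(h)\gamma(C)\quad(h\in H).\tag{A.1}
$$

Together with (3.1), this yields

$$
\gamma(A+\varepsilon K)\le N(A,\delta)\,G(\varepsilon+\delta)\le e\,N(A,\delta)\,G(\varepsilon).\tag{A.2}
$$

For a finite set $S\subset C(X)$ with pointwise maximum $S^+$ and minimum $S^-$,

$$
\bigcap_{h\in S}(h+rK)=\Big\{\xi:\Big|\xi-\frac{S^++S^-}2\Big|\le r-\frac{S^+-S^-}2\Big\}.\tag{A.3}
$$

#### Contact measures and bands

*Proof of Proposition 1.* In case (b), $G$ is invariant under the group, so every translate of a supergradient at $\varepsilon$ is again a supergradient. Averaging over Haar measure gives a choice with $\pi_\varepsilon=\pi$. The invariant measure has full support by transitivity. It has no atoms because $X$ is infinite.

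In case (a), $H$ contains all smooth functions and is therefore dense. Put $\alpha=d/\nu$. Let $y_m$ be the centered stationary Gaussian field with spectral density $s_m(\omega)=(m^2+|\omega|^2)^{-\nu-d/2}$. It has the law of $m^{-\nu}y_1(m\,\cdot)$. After rescaling, the prior is $y_1$.

Write $\varphi(y;A,r)=-\log\Pr(\sup_A|y|\le r)$. We use three facts.

- The function $\varphi$ is subadditive in $A$. This is the Gaussian correlation inequality [17], which states that symmetric convex sets are positively correlated under centered Gaussian measures.
- For independent centered Gaussian fields, $\varphi(y;A,r)\le\varphi(y+z;A,r)$ by Anderson's inequality. Also, $\varphi(y+z;A,r+r')\le\varphi(y;A,r)+\varphi(z;A,r')$.
- A Matérn field $y$ of smoothness $\nu'$ satisfies $\varphi(y;[0,1]^d,r)\le Cr^{-d/\nu'}$ for $r\le1$ [18, Lemma 3].

*Step 1: a lower bound on cubes.* By subadditivity and stationarity,

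$$
c(r):=\lim_{L\to\infty}L^{-d}\varphi(y_1;[0,L]^d,r)=\inf_{L>0}L^{-d}\varphi(y_1;[0,L]^d,r).
$$

The corresponding rate for $y_m$ at radius 1 is $m^dc(m^\nu)$. It is nonincreasing in $m$, because $s_m$ is. Hence $\varepsilon^\alpha c(\varepsilon)\uparrow c_0$, and $c_0<\infty$ by the third fact.

The restriction of $y_1$ to $\mathbb Z^d$ has spectral density bounded away from zero, so it contains an independent white-noise summand. Anderson's inequality then gives $c(1)>0$, so $c_0>0$. For every cube $Q$ of side $a$, we obtain $\liminf\varepsilon^\alpha\varphi(y_1;Q,\varepsilon)\ge c_0a^d$.

*Step 2: the matching upper bound.* Fix $\theta,\eta\in(0,1)$. Put $m_j=2^{-j}\theta\varepsilon^{-1/\nu}$, and choose $n$ with $m_n\in(\frac12,1]$. In law, $y_{m_n}=y_{m_0}+\sum_{j=1}^nz_j$, with independent summands. Here $z_j$ has the law of $m_j^{-\nu}z(m_j\,\cdot)$, and $z$ has spectral density

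$$
s_1-s_2\le C(1+|\omega|^2)^{-\nu-1-d/2}.
$$

The last two facts give $\varphi(z;[0,1]^d,r)\le Cr^{-\beta}$ for $r\le1$, where $\beta=d/(\nu+1)$. Since $d-\nu\beta=\beta$,

$$
\sum_{j=1}^n\varphi\Big(z_j;Q,\frac{\eta\varepsilon}{2j^2}\Big)\le C\sum_{j=1}^n\lceil am_j\rceil^d\Big(\frac{\eta\varepsilon m_j^\nu}{2j^2}\Big)^{-\beta}\le C_{a,\eta}\,\theta^\beta\varepsilon^{-\alpha}.
$$

Moreover,

$$
\varepsilon^\alpha\varphi(y_{m_0};Q,\varepsilon)=\varepsilon^\alpha\varphi(y_1;m_0Q,\theta^\nu)\to a^d\theta^dc(\theta^\nu)\le c_0a^d.
$$

As $s_1\le s_{m_n}$, it follows that

$$
\limsup\varepsilon^\alpha\varphi(y_1;Q,(1+\eta)\varepsilon)\le c_0a^d+C_{a,\eta}\theta^\beta.
$$

Letting $\theta\to0$ and then $\eta\to0$ shows that $\varepsilon^\alpha\varphi(y_1;Q,\varepsilon)\to c_0|Q|$.

*Step 3: the contact measures.* Cover $X$ by small cubes and apply the correlation inequality. For continuous $b>0$, this gives

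$$
\liminf\varepsilon^\alpha\log G(\varepsilon b)\ge-c_0\int_Xb^{-\alpha}\,dx.
$$

For a cube $Q\supset X$, the same argument gives $\limsup\varepsilon^\alpha\varphi(y_1;Q\setminus X,\varepsilon)\le c_0|Q\setminus X|$. Subadditivity on $Q=X\cup(Q\setminus X)$ then shows that $\varepsilon^\alpha\log G(\varepsilon)\to-c_0|X|$.

Apply (3.1) to the band $\varepsilon(1+tu)$ with small $t>0$:

$$
\liminf\frac{\varepsilon^{1+\alpha}}\delta\,\pi_\varepsilon(u)\ge c_0\int_X\frac{1-(1+tu)^{-\alpha}}t\,dx.
$$

Let $t\downarrow0$, and repeat with $-u$. We find $\varepsilon^{1+\alpha}\delta^{-1}\pi_\varepsilon(u)\to\alpha c_0\int_Xu\,dx$ for all $u\in C(X)$, which proves (a). ∎

*Proof of Proposition 2.* Applying (3.1) to the constant band 1 gives $\log G(1)-\log G(\varepsilon)\le1/\delta$. Since $G(\varepsilon)\to0$, we have $\delta\to0$. The upper bound on the ratio is (3.1).

*Step 1: averaging over shifts.* Suppose first that $u>0$, and fix $\theta\in(0,1)$. Choose continuous functions $\chi_1,\dots,\chi_n\ge0$ with disjoint supports such that

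$$
\sum_i\chi_i<u,\qquad 0<p_i:=\pi(\chi_i)\le\theta^2,\qquad\sum_ip_i\ge\pi(u)-\theta.
$$

To find them, use non-atomicity to partition $X$ into sets of small measure, approximate these from inside by compact sets, and apply Urysohn's lemma.

Fix $L>1/\theta$ and $\eta>0$ with $\eta+\sum_i\chi_i\le u$. Put $r=\varepsilon+\eta\delta$ and $s\cdot\chi=\sum_is_i\chi_i$. For $t\in(-L,L)^n$, define

$$
I(t)=\int_{\prod_i[-L-t_i,\,L+t_i]}\gamma\{\xi:|\xi-\delta\,s\cdot\chi|\le r+\delta\,t\cdot\chi\}\,ds.
$$

By (A.1) and (3.1),

$$
I(1,\dots,1)\le(2L+2)^nG(\varepsilon+\delta u),\qquad I(-e_i/\theta)\le(2L)^nG(\varepsilon)\,e^{\eta-p_i/\theta+o(1)}.\tag{A.4}
$$

Choose $h_i\in H$ with $\|h_i-\chi_i\|_\infty\le\eta/(nL)$. The event in $I(0)$ contains $\delta\,s\cdot h+\varepsilon K$. So (A.1) and $\delta\to0$ give

$$
I(0)\ge(1-o(1))(2L)^nG(\varepsilon).\tag{A.5}
$$

*Step 2: a product formula.* Let $U_i=\{\chi_i>0\}$, and let $\Omega$ be the event that $|\xi|\le r$ outside $\bigcup_iU_i$. For $\xi\in\Omega$, the admissible $s$ in $I(t)$ form the box $\prod_i[a_i-t_i,b_i+t_i]$, where

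$$
a_i=\max\Big(-L,\ \sup_{U_i}\frac{\xi-r}{\delta\chi_i}\Big),\qquad b_i=\min\Big(L,\ \inf_{U_i}\frac{\xi+r}{\delta\chi_i}\Big).
$$

For $\xi\notin\Omega$ there are none. With $\ell_i=b_i-a_i\in[-\infty,2L]$, Fubini's theorem gives

$$
I(t)=\int_\Omega\prod_i(\ell_i+2t_i)_+\,d\gamma.
$$

Let $\mathbb E$ be expectation under the probability measure $I(0)^{-1}1_\Omega\prod_i(\ell_i)_+\,d\gamma$, and set $\Lambda_i=2/\ell_i>0$. Then

$$
\frac{I(-e_i/\theta)}{I(0)}=\mathbb E(1-\Lambda_i/\theta)_+,\qquad\frac{I(1,\dots,1)}{I(0)}\ge\mathbb E\prod_i(1+\Lambda_i).
$$

The first identity, with (A.4) and (A.5), yields

$$
\mathbb E\min(\Lambda_i,\theta)\ge\theta\big(1-e^{\eta-p_i/\theta}\big)-o(1).
$$

In the second relation, use Jensen's inequality and the bound $\log(1+y)\ge(1-\theta)\min(y,\theta)$ for $y\ge0$. With (A.4) and (A.5) again, we get

$$
\liminf\log\frac{G(\varepsilon+\delta u)}{G(\varepsilon)}\ge(1-\theta)\sum_i\theta\big(1-e^{\eta-p_i/\theta}\big)-n\log(1+1/L).
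$$

Let $\eta\to0$ and $L\to\infty$. Since $p_i/\theta\le\theta$, the resulting bound is at least $(1-\theta)^2(\pi(u)-\theta)$. Letting $\theta\to0$ proves the claim for $u>0$.

*Step 3: general $u$.* Fix $c>\|u\|_\infty$. On positive constants, $G$ is continuous and tends to zero at zero. So there is $\varepsilon'<\varepsilon$ with $G(\varepsilon')=e^{-c}G(\varepsilon)$. Put $\delta'=\delta_{\varepsilon'}$.

By the positive case, $G(\varepsilon'+t\delta')/G(\varepsilon')\to e^t$ for each $t>0$. Monotonicity then gives $(\varepsilon-\varepsilon')/\delta'\to c$. Applying (3.1) at $\varepsilon$ to the band $\varepsilon'+t\delta'$ gives

$$
t-c+o(1)\le(t-c+o(1))\,\delta'/\delta.
$$

The choices $t=2c$ and $t=c/2$ show that $\delta'/\delta\to1$. Hence $\varepsilon+\delta u=\varepsilon'+\delta'(c+u+o(1))$, uniformly on $X$. The positive case and monotonicity give $G(\varepsilon+\delta u)/G(\varepsilon')\to e^{c+\pi(u)}$, as required. ∎

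#### Tubes around smooth pieces

**Lemma A.1.** *If $f_\varepsilon\to f$ in $H$ and $a,u\in C(X)$, then*

$$
\gamma\{|\xi-f_\varepsilon-\delta a|\le\varepsilon+\delta u\}/G(\varepsilon)\to\rho(f)\,e^{\pi(u)}.
$$

*Proof.* First let $a=0$, and put $C_\varepsilon=\{|\xi|\le\varepsilon+\delta u\}$. The lower bound follows from (A.1) and Proposition 2.

For the upper bound we use the standard Onsager–Machlup argument. Let $h\in H$ represent a functional $\ell\in C(X)^*$. The Cameron–Martin formula and Anderson's inequality give

$$
\gamma(f_\varepsilon+C_\varepsilon)=\rho(h)\int_{f_\varepsilon-h+C_\varepsilon}e^{-\ell}\,d\gamma\le\exp\big(\tfrac12\|h\|_H^2-\langle h,f\rangle_H+o(1)\big)\gamma(C_\varepsilon).
$$

Such $h$ are dense in $H$, so we may let $h\to f$ after taking the limit.

If $a\in H$, absorb $\delta a$ into $f_\varepsilon$. For general $a$, approximate it uniformly within $\eta$ by an element of $H$, compare with the bands given by $u\pm\eta$, and let $\eta\to0$. ∎

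Consider a Poisson process on $X\times\mathbb R$ with intensity $\frac12\pi\otimes\operatorname{Leb}$. Each of its points $(x,t)$ splits $C(X)$ into $\{h(x)\le t\}$ and $\{h(x)>t\}$. For a finite set $S$, let $\kappa(S)$ be the expected number of classes into which these cuts divide $S$. For compact $A$, let $\kappa(A)$ be the supremum of $\kappa(S)$ over finite $S\subset A$.

**Lemma A.2.** *(i) Let $f_\varepsilon\to f$ in $H$, and let compact sets $A_\varepsilon\subset C(X)$ converge to a compact set $A$ in Hausdorff distance. Then*

$$
\gamma(f_\varepsilon+\delta A_\varepsilon+\varepsilon K)/G(\varepsilon)\to\rho(f)\kappa(A).
$$

*(ii) As $L\to\infty$, $\kappa(T[0,L]^k)=J(T)L^k+O(L^{k-1})$, uniformly over linear maps $T$ of bounded norm.*

*Proof.* (i) A finite set $S$ is left undivided with probability $e^{-\pi(S^+-S^-)/2}$. Within each class of a finite set $A_0$, the sum of $(-1)^{|S|+1}$ over nonempty subsets $S$ equals one. Hence

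$$
\kappa(A_0)=\sum_{\emptyset\ne S\subset A_0}(-1)^{|S|+1}e^{-\pi(S^+-S^-)/2}.
$$

Inclusion–exclusion, (A.3) and Lemma A.1 therefore give, for every real $\eta$,

$$
\gamma\big(f_\varepsilon+\delta A_0+(\varepsilon+\eta\delta)K\big)/G(\varepsilon)\to e^\eta\rho(f)\kappa(A_0).
$$

The radius is eventually positive by Proposition 2.

If $A_0\subset A$ and $\eta<0$, the set on the left is eventually contained in $f_\varepsilon+\delta A_\varepsilon+\varepsilon K$. If $\eta>0$ and $A_0\subset A$ is an $\eta/2$-net, the reverse inclusion eventually holds. Letting $\eta\to0$ proves (i).

(ii) The cuts induce the hyperplanes $\{v:(Tv)(x)=t\}$ in $\mathbb R^k$. Almost surely, finitely many of them meet $O=(0,L)^k$, and any subfamily with linearly dependent normals has empty intersection. By monotone convergence along a countable dense subset of the cube, $\kappa(T[0,L]^k)$ is the expected number of regions into which they cut $O$.

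For such an arrangement in an open convex set, the number of regions equals the number of subfamilies whose intersection meets the set, counting the empty subfamily. This follows by induction, since a new hyperplane adds one region for each region of the arrangement induced on it. Mecke's formula for tuples of Poisson points now gives

$$
\kappa(T[0,L]^k)=1+\sum_{j=1}^k\frac{L^j}{2^jj!}\int_{X^j}\operatorname{Leb}_j\big\{((Tv)(x_1),\dots,(Tv)(x_j)):v\in[0,1]^k\big\}\,d\pi^{\otimes j}.
$$

The coefficient of $L^k$ is $J(T)$. ∎

**Lemma A.3.** *Let $\psi\colon[0,1]^k\to H$ be an injective $C^1$ immersion, and let $g\ge0$ be continuous on $C(X)$. Then*

$$
\frac{\delta^k}{G(\varepsilon)}\int_{\psi([0,1]^k)+\varepsilon K}g\,d\gamma\ \to\ \mathcal I:=\int_{[0,1]^k}(g\rho)(\psi(v))\,J(D\psi(v))\,dv.
$$

*Proof.* By compactness, $g$ is bounded on the tube for small $\varepsilon$. Fix $L\ge1$ and $\tau\in[0,1)$. Put $m=\lceil1/(L\delta)\rceil$, and for $z\in\{0,\dots,m-1\}^k$ let

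$$
Q_z=m^{-1}\big(z+[0,1-\tau]^k\big),\qquad E_z=\psi(Q_z)+\varepsilon K.
$$

Each $\psi(Q_z)$ contains a $\delta$-net of at most $CL^k$ points. Here and below, constants do not depend on $L$ or $\varepsilon$.

For $v\in[0,1)^k$ and $z=\lfloor mv\rfloor$, the sets $(\psi(Q_z)-\psi(z/m))/\delta$ converge to $D\psi(v)[0,(1-\tau)L]^k$. Lemma A.2(i) and dominated convergence, with the bound (A.2), give

$$
\frac{\delta^k}{G(\varepsilon)}\sum_z\int_{E_z}g\,d\gamma\to L^{-k}\int(g\rho)(\psi(v))\,\kappa\big(D\psi(v)[0,(1-\tau)L]^k\big)\,dv.\tag{A.6}
$$

By Lemma A.2(ii), the right side tends to $(1-\tau)^k\mathcal I$ as $L\to\infty$. The case $\tau=0$ proves the upper bound.

Now let $\tau>0$. The quotients $(\psi(v)-\psi(v'))/|v-v'|$ have a compact closure in $C(X)$ that excludes zero. The measure $\pi$ has full support, and $\pi_\varepsilon\to\pi$ uniformly on compact subsets of $C(X)$. So there is $c>0$ such that, for small $\varepsilon$,

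$$
\pi_\varepsilon(|\psi(v)-\psi(v')|)\ge c|v-v'|\qquad\text{for all }v,v'.
$$

Distinct cubes $Q_z$ and $Q_{z'}$ are at distance at least $\tau|z-z'|_\infty/m$. Let $f$ and $f'$ be net points of their images. By (A.3), (A.1) and (3.1), the balls of radius $\varepsilon+\delta$ about $f$ and $f'$ intersect in a set of measure at most

$$
G\big(\varepsilon+\delta-\tfrac12|f-f'|\big)\le G(\varepsilon)\exp\big(1-c'\tau L|z-z'|_\infty\big).
$$

Summing over net points and cubes gives

$$
\limsup\frac{\delta^k}{G(\varepsilon)}\sum_{z\ne z'}\gamma(E_z\cap E_{z'})\le CL^k\sum_{z\in\mathbb Z^k\setminus\{0\}}e^{-c'\tau L|z|_\infty},
$$

which tends to zero as $L\to\infty$. Bonferroni's inequality and (A.6) give the lower bound $(1-\tau)^k\mathcal I$. Let $\tau\to0$. ∎

#### The geometry of an analytic network

Let $\Gamma$ be the closure in $H$ of $\{t(f-f'):t\in\mathbb R,\ f,f'\in F\}$. This cone contains the derivatives of all $C^1$ curves in $F$.

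**Lemma A.4.** *The unit vectors of $\Gamma$ form a compact subset of $H$. For each $\eta>0$ there is a finite-rank orthogonal projection $\Pi$ of $H$ with $\|\Pi h-h\|\le\eta\|h\|$ for all $h\in\Gamma$, simultaneously in the norms of $H$, $C(X)$ and $L^1(\pi)$.*

*Proof.* Put $\Delta(w,w')=\phi(w)-\phi(w')$. The function $\|\Delta\|_H^2$ is analytic and not identically zero on $U\times U$. Resolution of singularities [19, Section 4] gives an analytic manifold $M$ and a proper surjective analytic map $\zeta\colon M\to U\times U$ such that $\|\Delta\circ\zeta\|_H^2$ is locally a monomial times a nonvanishing function. By nonnegativity, the monomial has the form $z^{2a}$.

Locally, then, $\|\Delta\circ\zeta(z)\|_H\le C|z^a|$. So the derivatives of $\Delta\circ\zeta$ in $z_i$ of order less than $a_i$ vanish on $\{z_i=0\}$. Its power series is therefore divisible by $z^a$, and $\Delta\circ\zeta(z)=z^aE(z)$ with $E$ analytic, $H$-valued and nonvanishing.

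The normalized secants arising in this chart are $\pm E/\|E\|_H$. Finitely many compact pieces of charts cover $\zeta^{-1}(W\times W)$, which proves compactness.

All three norms are continuous on $H$ and bounded away from zero on this compact set. The projections onto initial segments of an orthonormal basis converge to the identity uniformly on it. This gives $\Pi$. ∎

Below, "subanalytic" means globally subanalytic, and $\mathcal H^k$ is Hausdorff measure. We use the following results in finite-dimensional Euclidean spaces.

- **(S1)** Subanalytic sets form an o-minimal structure [20]. In particular, derivatives of subanalytic maps are subanalytic, and subanalytic surjections have subanalytic sections. The domain of a subanalytic map is a finite disjoint union of cells on which the map is $C^1$, each subanalytically $C^1$-diffeomorphic to an open cube. Also, $\dim(\overline S\setminus S)<\dim S$ for nonempty $S$.
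- **(S2)** A compact subanalytic set of dimension $k$ is the analytic image of a compact analytic manifold of dimension $k$ [19, Theorem 0.1]. It is thus a Lipschitz image of a bounded subset of $\mathbb R^k$.
- **(S3)** If a closed set is a Lipschitz image of a bounded subset of $\mathbb R^k$, its $k$-dimensional Minkowski content equals its $\mathcal H^k$-measure [8, 3.2.39].
- **(S4)** If $S$ is bounded and subanalytic with $\dim S\le k$, then $r^{-k}\mathcal H^k(S\cap\{|y-y_0|<r\})$ has a finite limit as $r\downarrow0$, at every point $y_0$ [21].

**Lemma A.5.** *The set $F$ is a finite disjoint union of images of open cubes of dimension at most $k$ under injective $C^1$ immersions into $H$. At least one cube has dimension $k$. The immersions $\psi_j$ of the $k$-dimensional cubes can be chosen so that:*

*(i) the sets $F_\tau=F\setminus\bigcup_j\psi_j([\tau,1-\tau]^k)$ satisfy $\lim_{\tau\downarrow0}\limsup_{r\downarrow0}r^kN(F_\tau,r)=0$;*

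*(ii) the measure* vol *is finite and nonzero, and $\Theta(f)$ exists and is finite at every $f\in F$.*

*Proof.* Take $\Pi$ from Lemma A.4 with $\eta=\frac12$. It maps $F$ bijectively onto the compact subanalytic set $S=\Pi\phi(W)$, with Lipschitz inverse. It is injective on the range of $D\phi(w)$ for interior $w$, so $\dim S=k$.

By (S1), choose a subanalytic section $\sigma\colon S\to W$ of $\Pi\phi$, and decompose $S$ into cells on which $\sigma$ is $C^1$. If $c$ parametrizes a cell, then $\psi=\phi\circ\sigma\circ c$ is $C^1$ and $\Pi\psi=c$. These maps are injective immersions whose images partition $F$.

(i) By (S2), $\mathcal H^k(S)<\infty$. The sets $\Pi F_\tau$ decrease to the union of the lower-dimensional cells as $\tau\downarrow0$. With (S1), this gives

$$
\mathcal H^k(\overline{\Pi F_\tau})=\mathcal H^k(\Pi F_\tau)\to0.
$$

Apply (S3) to $\overline{\Pi F_\tau}$. The balls of radius $r/2$ about a maximal $r$-separated subset are disjoint, so a volume comparison bounds its cardinality. As $\Pi^{-1}\colon S\to C(X)$ is Lipschitz,

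$$
\limsup_{r\downarrow0}r^kN(F_\tau,r)\le C\,\mathcal H^k(\overline{\Pi F_\tau}),
$$

with $C$ independent of $\tau$.

(ii) The support-function description of $J$ in Section 3.1 has two consequences. First, $J(T)>0$ for injective $T$, so vol is nonzero. Second, if $\|T'v\|_{L^1(\pi)}\le q\|Tv\|_{L^1(\pi)}$ for all $v$, then $J(T')\le q^kJ(T)$.

Fix $q>1$. By Lemma A.4, choose a finite-rank projection $\Pi'$ that changes the supremum and $L^1(\pi)$ norms on $\Gamma$ by factors in $[q^{-1},q]$. The maps $\Pi'\psi_j$ are subanalytic injective immersions with disjoint images. Define $\operatorname{vol}'$ from them as vol was defined from the $\psi_j$. With $y_0=\Pi'f$,

$$
q^{-k}\operatorname{vol}'(B_{r/q}(y_0))\le\operatorname{vol}(B_r(f))\le q^k\operatorname{vol}'(B_{qr}(y_0)).\tag{A.7}
$$

By the area formula, $\operatorname{vol}'=\beta\,\mathcal H^k$ on the union $S'$ of these images. Here $\beta$ is the value of $J$ at an orthonormal parametrization of the tangent plane, which is a positive continuous function on the Grassmannian of $\Pi'H$. In particular, $\operatorname{vol}'$ and vol are finite.

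Partition the Grassmannian and the unit sphere of $\Pi'H$ into finitely many small semialgebraic sets. Sort the points $y\in S'\setminus\{y_0\}$ by their tangent plane and by the direction of $y-y_0$. This gives finitely many subanalytic pieces. On each piece, both $\beta$ and $\|y-y_0\|_\infty/\|y-y_0\|_H$ are constant up to a factor as close to one as we wish.

Applying (S4) to each piece and refining the partitions shows that $r^{-k}\operatorname{vol}'(B_r(y_0))$ has a finite limit. By (A.7),

$$
\limsup_{r\downarrow0}r^{-k}\operatorname{vol}(B_r(f))\le q^{4k}\liminf_{r\downarrow0}r^{-k}\operatorname{vol}(B_r(f))<\infty.
$$

Let $q\downarrow1$. ∎

#### The main theorems

*Proof of Theorem 1.* (i) We may assume $g\ge0$. Since $F$ is compact, the domain of integration is $F+\varepsilon K$, and $g\le C$ there for small $\varepsilon$.

Fix $\tau\in(0,\frac12)$. The compact sets $\psi_j([\tau,1-\tau]^k)$ are disjoint, so their tubes are eventually disjoint. By Lemma A.3, after an affine change of parameters, their total normalized contribution tends to $\int_{F\setminus F_\tau}g\rho\,d\operatorname{vol}$.

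The rest of the tube lies in $F_\tau+\varepsilon K$. By (A.2), it contributes at most $eC\delta^kN(F_\tau,\delta)$. Let $\varepsilon\to0$ and then $\tau\to0$, using Lemma A.5.

(ii) For bounded continuous $g$, put $M_g(\varepsilon)=\int_{F+\varepsilon K}ge^{-\Phi}\,d\gamma$. Let $m_\lambda$ be the probability measure on $(0,\infty)$ with $m_\lambda([t,\infty))=e^{-t^2/(2\lambda^2)}$. By Fubini's theorem,

$$
\int g\,d\mathrm P^{Y,\lambda}=\frac{\int M_g\,dm_\lambda}{\int M_1\,dm_\lambda}.
$$

We have $|M_g/M_1|\le\sup|g|$, and part (i) gives $M_g(\varepsilon)/M_1(\varepsilon)\to\int g\,d\mathrm P_F^Y$. It remains to show that the normalized measures $M_1\,dm_\lambda$ concentrate at zero. For each $\varepsilon_0>0$,

$$
\frac{\int_{\varepsilon_0}^\infty M_1\,dm_\lambda}{\int M_1\,dm_\lambda}\le\frac{\int e^{-\Phi}\,d\gamma}{M_1(\varepsilon_0/2)}\,e^{-3\varepsilon_0^2/(8\lambda^2)},
$$

which tends to zero as $\lambda\downarrow0$. ∎

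*Proof of Theorem 2.* Lemma A.5 gives the existence of $\Theta$. Since $F$ is compact in $H$, the topologies of $H$ and $C(X)$ agree on $F$, so $R$ is continuous there. Hence

$$
r^{-k}\,\mathrm P_F^Y(B_r(f))\to Z^{-1}e^{-R(f)}\Theta(f)\qquad(f\in F,\ r\downarrow0).
$$

Small balls about points outside $F$ have no mass.

The density $\Theta$ is positive on each $k$-dimensional cell, so a point with $\Theta=0$ is not a weak mode. If $\Theta(f^\star)>0$, then $f^\star$ is in the support, and for $f\in F$ the ratio in Definition 1 converges to

$$
\frac{e^{-R(f)}\Theta(f)}{e^{-R(f^\star)}\Theta(f^\star)}.
$$

This proves the characterization of the weak modes.

Finally, let $\psi$ be a $C^1$ parametrization of $F$ near $f$, with $\psi(0)=f$ and $D\psi(0)=T$. The lower-dimensional cells are Lebesgue-null in this chart. Since $J(T'A)=|\det A|\,J(T')$ for every $k\times k$ matrix $A$, the measure vol has density $J(D\psi)$ in the chart. Substituting $v=rv'$ and using $\psi(v)-f=Tv+o(|v|)$ gives (3.3). ∎
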